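\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Var}{Var}
\def\va{\mathbf{a}}\def\vb{\mathbf{b}}\def\vd{\mathbf{d}}\def\ve{\mathbf{e}}
\def\vg{\mathbf{g}}\def\vh{\mathbf{h}}\def\vm{\mathbf{m}}\def\vn{\mathbf{n}}
\def\vr{\mathbf{r}}\def\vu{\mathbf{u}}\def\vv{\mathbf{v}}\def\vw{\mathbf{w}}
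\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}\def\vz{\mathbf{z}}
\def\vom{\bm{\omega}}\def\vxi{\bm{\xi}}\def\vze{\bm{\zeta}}\def\vrho{\bm{\rho}}
\def\vzero{\mathbf{0}}\def\vone{\mathbf{1}}
\def\mW{\mathbf{W}}\def\tW{\tilde{\mathbf{W}}}\def\mI{\mathbf{I}}
\def\mP{\mathbf{P}}\def\mD{\mathbf{D}}\def\mJ{\mathbf{J}}\def\mM{\mathbf{M}}
\def\hz{\hat{\mathbf{z}}}\def\bu{\bar{\mathbf{u}}}

\title{How Much Must a Sparse Generative Model\\ Expand to be Inverted?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To invert a deep generative model is to recover the latent vector behind a given output. When the hidden layers are sparse this can be done by a pursuit, and the guarantees of sparse representation theory ask that the number of active neurons at least double at every layer. We determine how much growth is needed. For normalized $\relu$ generators with Gaussian weights and a small fraction of active neurons, there is a critical expansion factor $\rho^*$. It is defined by an explicit recurrence and satisfies $1.0003\le\rho^*\le1.1$. Above $\rho^*$, a pursuit that sweeps backward and forward through the layers, followed by gradient descent, inverts the model exactly at any depth. Below $\rho^*$, and in particular at constant width, the correlation with the latent vector attained by \emph{any} first-order method decays exponentially with the depth, even when the solution is unique. This lower bound is unconditional and allows $o(n_0/\log n_0)$ products with the weight matrices, where $n_0$ is the latent dimension. Both statements follow from a formula for the best accuracy of first-order inversion, which holds for all width ratios, activity levels and noise levels.
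\end{abstract}

\section{Introduction}

Deep generative models map a low-dimensional random vector to a signal. Many of their uses, such as image editing \cite{zhu} and compressed sensing \cite{bora}, require running this map backward. Given a generator $G$ and a signal $\vy$, one seeks a solution of
\begin{equation}\label{eq:inverse}
    \min_{\vz}\ \tfrac12\norm{G(\vz)-\vy}^2 .
\end{equation}

Aberdam, Simon and Elad \cite{ase} proposed to study this problem through the cardinalities $s_i$ of the hidden layers, that is, their numbers of active neurons, in place of their widths $n_i$. For random weights they established uniqueness under the growth condition $s_{i+1}\ge2s_i$, and suggested that all algorithms fail below this ratio. Their algorithmic guarantee relies on mutual coherence, and for sparse layers it needs $s_{i+1}$ of order at least $s_i^2$. Even with ideal Gaussian equations, basis pursuit needs about $2s_i\log(n_i/s_i)$ of them \cite{donoho}, so the required ratio diverges as the layers become sparser.

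This leaves two questions. What is the smallest growth of the cardinalities that allows an efficient inversion? And is any growth needed? For dense Gaussian networks without biases it is not: gradient descent succeeds at a constant width that is polynomial in the depth \cite{cocola}.

We answer both questions for sparse Gaussian generators and for the class of first-order methods. These are all the procedures that access the weights through matrix-vector products. Gradient descent, layered thresholding, message passing, and the iterations of the Latent-Pursuit of \cite{ase} belong to this class. Growth turns out to be necessary, but far less of it than a factor of two.

\paragraph{Main contributions:} We identify a constant $\rho^*\in[1.0003,1.1]$ at which the inversion of sparse generators has a sharp transition (Theorem \ref{thm:main}). If the cardinalities grow by a factor $\rho>\rho^*$, a pursuit followed by gradient descent recovers the latent vector exactly, under conditions that do not depend on the depth. If $\rho<\rho^*$, every first-order method with $o(n_0/\log n_0)$ products fails on deep networks. The tool behind this is Theorem \ref{thm:optimal}, which computes the best accuracy of such methods for any width ratios, bias and noise level. The bound on the number of products is optimal up to the logarithm, since $O(n_0)$ products reveal all the weights.

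\subsection{Related Work}

\paragraph{Expansion in generative models:} Inversion is hard in the worst case \cite{lei,keles}. For Gaussian weights, the first guarantees assumed a logarithmic expansion of the widths \cite{hand}. This was reduced to a constant factor \cite{lei,daskalakis}, and later contractive layers were allowed \cite{joshi,cocola}. In these networks about half of the neurons are active, and \cite{cocola} lists the inclusion of biases as an open direction. We show that with a sufficiently negative bias the conclusion of \cite{cocola} is reversed. Uniqueness alone is studied in \cite{ase,puthawala,stojnic}.

\paragraph{Multi-layer pursuit and message passing:} Layered thresholding is analyzed in \cite{papyan}, and the approximate reversal of a random sparse layer by its transpose in \cite{arora}. The benefit of estimating all the layers together is argued in \cite{holistic}. Our pursuit is an orthogonalized form of multi-layer approximate message passing \cite{manoel}, and the recursion (\ref{eq:recursion}) is the state evolution of that algorithm. State evolution for deep models was proved in \cite{fletcher,gerbelot}; we give a short proof for our model for completeness. The all-or-nothing behavior of sparse scalar channels is familiar \cite{reeves}, as is the pinning of fronts in discrete media \cite{keener}. What we add is the lower bound, the critical expansion, and exact recovery uniformly in the depth.

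\paragraph{Limits of first-order methods:} Celentano, Montanari and Wu \cite{celentano} and Montanari and Wu \cite{montanari} proved that Bayesian message passing is optimal among first-order methods for problems with one random matrix. Their theorems cover a constant number of Lipschitz iterations. We allow a nearly linear number of arbitrary iterations, and any depth. Our proof combines Gaussian conditioning \cite{bolthausen,bayati}, the likelihood comparison used for query lower bounds in \cite{simchowitz}, and a description-length argument in the style of adaptive data analysis \cite{dwork}.

\section{The Generative Model}

\subsection{Notations}
Vectors and matrices are set in bold, $\norm{\cdot}$ is the Euclidean norm, and $\norm{\cdot}_0$ counts non-zero entries. Scalar functions act entry-wise. We write $\mW^{\mathcal S}$ for the rows of $\mW$ in a set $\mathcal S$, and $\mP_\cV$, $\mP_\cV^\perp$ for the orthogonal projections onto a subspace $\cV$ and onto its complement. A statement holds with high probability (w.h.p.) if its probability tends to one as $n_0\to\infty$ with the other parameters fixed.

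\subsection{Problem Statement}
Fix a bias $\tau>0$. With $N\sim\N(0,1)$, let
\[
    p=\Prob(N>\tau),\qquad \nu^2=\E\relu(N-\tau)^2,\qquad f(g)=\relu(g-\tau)/\nu .
\]
The latent vector is $\vx_0=\vg_0=\vz\sim\N(\vzero,\mI_{n_0})$, and the generator is
\begin{equation}\label{eq:model}
    \vu_i=\frac{\vx_i}{\norm{\vx_i}},\qquad \vg_{i+1}=\mW_i\vu_i,\qquad \vx_{i+1}=f(\vg_{i+1}),\qquad G(\vz)=\vx_L,
\end{equation}
where $\vzero/0=\vzero$ and the matrices $\mW_i\in\R^{n_{i+1}\times n_i}$ have independent $\N(0,1)$ entries. The normalization keeps the fraction of active neurons close to $p$ in every layer, so $s_i\approx pn_i$. It also means that the goal is to recover the direction $\vu_0$ of $\vz$. The depth $L$ is fixed but arbitrary, and $n_i/n_{i-1}\to\rho_i\in(0,\infty)$. For $i\ge2$, the number $\rho_i$ is thus also the ratio of consecutive cardinalities.

We observe $\vy=G(\vz)+\gamma_L^{-1/2}\vn$, where $\vn$ is standard Gaussian and $\gamma_L\in(0,\infty]$. The noiseless case is $\gamma_L=\infty$. The model in \cite{ase} ends with a further map $\phi(\mW_L\vx_L)$. We omit it, since on clean signals it can be undone when it is injective, and otherwise it only loses information.

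\begin{definition}[First-Order Method]\label{def:fom}
    Fix any constant $K>0$ and let $\varepsilon=n_0^{-K}$. The stored weights are $\tW_i=\sqrt{1-\varepsilon^2}\,\mW_i+\varepsilon\mathbf Z_i$, where the $\mathbf Z_i$ are independent standard Gaussian matrices. A first-order method with $T$ products receives $\vy$, adaptively evaluates $T$ products of the form $\tW_i\vv$ or $\tW_i^T\vw$, and returns a unit vector $\hz$.
\end{definition}

The perturbation models finite precision. Between products the method may use randomness and unlimited computation, and no regularity is assumed.

\section{Invertibility and Expansion}

Uniqueness by itself requires no expansion. This follows from a dimension count of the kind used in \cite{stojnic}, and we prove it in Appendix \ref{app:unique}.

\begin{proposition}[Uniqueness]\label{prop:unique}
    With probability one, if $\norm{\vx_i}_0\ge n_0+2i$ for all $i\in\{1,\dots,L\}$, then $\vu_0$ is the only unit vector that $G$ maps to $G(\vz)$.
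\end{proposition}

Whether this solution can be found is governed by the following constant.

\begin{definition}[Critical Expansion]\label{def:rho}
    Let $\Psi(t)=1-e^{-t}(1+t+t^2/2)$. Define $\rho^*$ as the supremum of all $\rho$ for which there is a sequence with $t_0=0$ and $t_1,t_2,\ldots>0$ such that
    \begin{equation}\label{eq:front}
        \rho\,t_j^2\le2\,\Psi(t_{j+1})\,e^{t_{j-1}}\qquad\text{for all }j\ge1 .
    \end{equation}
\end{definition}

Section \ref{sec:numerics} shows that $1.0003\le\rho^*\le1.1$. Our main result is proved in Appendix \ref{app:main}.

\begin{theorem}[Sharp Threshold]\label{thm:main}
    Let $\vy=G(\vz)$, $\rho_1=\alpha\ge1$ and $\rho_2=\dots=\rho_L=\rho$. For every $\rho\ne\rho^*$ there is $p_0(\rho)>0$ such that the following holds for all $p<p_0$.
    \begin{enumerate}[label=(\roman*)]
        \item If $\rho>\rho^*$, there is $\alpha_0(\rho,p)$ such that for every $\alpha\ge\alpha_0$, every depth $L$ and every $\delta>0$, Algorithm \ref{alg:sweep} returns $\hz$ with $\norm{\hz-\vu_0}\le\delta$ w.h.p., using a number of products that does not depend on $n_0$. If $\delta$ is small enough, then w.h.p.\ the gradient iteration (\ref{eq:gd}), started at $\hz$, at least halves the distance to $\vu_0$ in every step.
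        \item If $\rho<\rho^*$, there is $C(\rho)$ such that for every $\alpha$ and $L$, every first-order method with $o(n_0/\log n_0)$ products satisfies w.h.p.
        \[
            \ip{\hz}{\vu_0}^2\le C\alpha\,2^{-L}.
        \]
    \end{enumerate}
\end{theorem}

The recurrence (\ref{eq:front}) has a simple reading. For small $p$, the non-zero activations of a layer are, after scaling, exponential random variables. In the layer that lies $j$ steps before the output, a pursuit detects the activations that exceed some level $t_j$. It then knows a fraction $e^{-t_j}$ of the support and misses a fraction $\Psi(t_j)$ of the energy. Neurons detected in the following layer act as measurements, and energy missed in the preceding layer acts as uncertainty. The balance between them is $t_j^2=2\Psi(t_{j+1})/(\rho e^{-t_{j-1}})$, so a positive solution of (\ref{eq:front}) is a state in which no layer can make progress.

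Both directions of information are needed. A single backward pass corresponds to replacing $\Psi$ by $1$, and the resulting sequence $t_j^2=2e^{t_{j-1}}/\rho$ stays bounded only when $\rho\ge e^2/2\approx3.69$.

Since $\rho^*>1$, networks of constant width fall on the hard side.

\begin{corollary}[Constant Width]\label{cor:width}
    Let $p$ be small enough, $n_1=\dots=n_L$ and $n_1/n_0\to\alpha>1/p$. Then w.h.p.\ $\vu_0$ is uniquely determined by $G(\vz)$. Yet a first-order method with $o(n_0/\log n_0)$ products can reach $\ip{\hz}{\vu_0}^2\ge1/2$ with non-vanishing probability only if $\alpha\ge c\,2^L$, where $c>0$ is an absolute constant.
\end{corollary}

For example, when $p$ is small and $L$ is large, these methods fail on a network of constant width $1.5^Ln_0$. They succeed on the network with widths $\alpha_0\,1.2^{i-1}n_0$, although it is narrower in every hidden layer and in the output.

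\section{Pursuit Guarantees}

We now return to arbitrary ratios $\vrho=(\rho_1,\dots,\rho_L)$, bias and noise. What a first-order method knows about a neuron is summarized by two numbers: a prediction $h$ of its input, which comes from the preceding layer, and a noisy reading $\omega$ of its output, which comes from the following one.

\begin{definition}[Scalar Channel]\label{def:channel}
    For $q\in[0,1)$ and $\gamma\in[0,\infty)$, let $h\sim\N(0,q)$ and $N,N'\sim\N(0,1)$ be independent, and set
    \[
        g=h+\sqrt{1-q}\,N',\qquad \omega=\gamma f(g)+\sqrt\gamma\,N,\qquad S=\frac{g-h}{1-q}.
    \]
    For $\gamma=\infty$ set $\omega=f(g)$. Define
    \begin{align*}
        \hat X_{q,\gamma}(h,\omega)&=\E[f(g)\mid h,\omega], & F(q,\gamma)&=\E\,\hat X_{q,\gamma}(h,\omega)^2,\\
        \hat S_{q,\gamma}(h,\omega)&=\E[S\mid h,\omega], & B(q,\gamma)&=\E\,\hat S_{q,\gamma}(h,\omega)^2 .
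    \end{align*}
\end{definition}

In the latent layer we always replace $f$ by the identity and take $q_{-1}=0$. Accordingly we write $F_0(0,\gamma)=\gamma/(1+\gamma)$, and $F_i=F$ for $i\ge1$. Start from $q_i=\gamma_i=0$ for $0\le i<L$, and repeat the sweep
\begin{equation}\label{eq:recursion}
\begin{aligned}
    \gamma_i&\gets\rho_{i+1}B(q_i,\gamma_{i+1}), && i=L-1,\dots,0,\\
    q_i&\gets F_i(q_{i-1},\gamma_i), && i=0,\dots,L-1 .
\end{aligned}
\end{equation}
The functions $F$ and $B$ are monotone (Lemma \ref{lem:regular}), so the iterates are non-decreasing. Let $q^*(\vrho)\in[0,1]$ be the limit of $q_0$. The next theorem is proved in Appendices \ref{app:decouple} and \ref{app:optimal}.

\begin{theorem}[Optimal First-Order Accuracy]\label{thm:optimal}
    Fix $\tau$, $L$, $\vrho$, $\gamma_L$ and $\delta>0$.
    \begin{enumerate}[label=(\roman*)]
        \item With a number of sweeps that does not depend on $n_0$, Algorithm \ref{alg:sweep} attains $\ip{\hz}{\vu_0}\ge\sqrt{q^*(\vrho)}-\delta$ w.h.p.
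        \item For every $\mu>1$, every first-order method with $o(n_0/\log n_0)$ products satisfies $\ip{\hz}{\vu_0}^2\le q^*(\mu\vrho)+\delta$ w.h.p.
    \end{enumerate}
\end{theorem}

As $q^*$ is monotone, the two bounds agree at all but countably many points of each ray $\{\mu\vrho:\mu>0\}$.

The idea behind (ii) is as follows. Each product yields a noisy view of a hidden layer, whose strength is a single number chosen adaptively. If these $T$ numbers were fixed in advance, all the neurons would be independent copies of the scalar channel, and exceeding (\ref{eq:recursion}) would have probability $e^{-cn_0}$. Guessing the numbers costs only a factor $n_0^{O(T)}$.

\section{The Sweep-Pursuit Algorithm}

Algorithm \ref{alg:sweep} keeps the two summaries for every neuron, in vectors $\hat\vh_i$ and $\hat\vom_i$. In each step it computes an entry-wise posterior mean and multiplies its new component by a weight matrix. The vectors $\vd_i$ and $\ve_i$ correct for the reuse of the matrices. If a projected vector vanishes, any unit vector in the same orthogonal complement is used in its place. In the noiseless case we first add a little Gaussian noise to $\vy$, so that $\gamma_L$ is a large finite constant.

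\begin{algorithm}[H]
\caption{Sweep-Pursuit}\label{alg:sweep}
\textbf{Input:} $\vy$, $\gamma_L<\infty$, and the number of sweeps.\\
\textbf{Initialization:} Set $\hat\vom_L=\gamma_L\vy$ and all $\hat\vh_i=\vzero$. For $i<L$, set $q_i,\gamma_i,\hat\vom_i,\vd_i,\ve_i$ to zero and $\cV_i=\{\vzero\}$, $\cU_i=\{\vzero\}$. In each sweep run the two steps below.\\
\textbf{Backward step:} For $i=L-1,\dots,0$:
\begin{enumerate}[nosep]
    \item Let $\gamma^+=\rho_{i+1}B(q_i,\gamma_{i+1})$ and $\hat\beta=\sqrt{\gamma^+-\gamma_i}$. Let $\vw$ be the unit vector along $\mP^\perp_{\cU_i}\hat S_{q_i,\gamma_{i+1}}(\hat\vh_{i+1},\hat\vom_{i+1})$.
    \item $\hat\vom_i\gets\hat\vom_i+\hat\beta\,\big(\mP^\perp_{\cV_i}\tW_i^T\vw+\sqrt{n_i}\,\hat\beta\,\vd_i\big)$.
    \item $\ve_i\gets\ve_i+\sqrt{n_i}\,\hat\beta\,\vw$, \ $\cU_i\gets\cU_i+\Span(\vw)$, \ $\gamma_i\gets\gamma^+$.
\end{enumerate}
\textbf{Forward step:} For $i=0,\dots,L-1$:
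\begin{enumerate}[nosep]
    \item Let $q^+=F_i(q_{i-1},\gamma_i)$ and $\hat a=\sqrt{q^+-q_i}$. Let $\vv$ be the unit vector along $\mP^\perp_{\cV_i}\hat X_{q_{i-1},\gamma_i}(\hat\vh_i,\hat\vom_i)$.
    \item $\hat\vh_{i+1}\gets\hat\vh_{i+1}+\hat a\,\big(\mP^\perp_{\cU_i}\tW_i\vv+\hat a\,\ve_i\big)$.
    \item $\vd_i\gets\vd_i+\hat a\,\vv$, \ $\cV_i\gets\cV_i+\Span(\vv)$, \ $q_i\gets q^+$.
\end{enumerate}
\textbf{Return:} $\hz=\hat\vom_0/\norm{\hat\vom_0}$.
\end{algorithm}

For exact recovery we continue with gradient descent on the normalized form of (\ref{eq:inverse}), using the clean signal and the exact weights. A hybrid of a pursuit and gradient descent was proposed as a direction for research in \cite{ase}. For a unit input $\vz'$, let $\vx_i'$ and $\vu_i'$ be the vectors produced by (\ref{eq:model}), and let $\mD_i'$ be the diagonal indicator matrix of the support of $\vx_i'$. The Jacobians are
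\[
    \mJ_0=\mI-\vz'\vz'^T,\qquad \mJ_i=\frac{(\mI-\vu_i'\vu_i'^T)\,\mD_i'\,\mW_{i-1}}{\nu\norm{\vx_i'}}\,\mJ_{i-1}.
\]
With $\lambda=\sqrt p/\nu$, the iteration is
\begin{equation}\label{eq:gd}
    \vz'\gets\text{the unit vector along }\ \vz'-\lambda^{-2L}\mJ_L^T(\vu_L'-\vu_L).
\end{equation}

\section{Numerical Bounds on the Threshold}\label{sec:numerics}

\begin{proposition}\label{prop:bounds}
    $1.0003\le\rho^*\le1.1$.
\end{proposition}

\paragraph{Lower bound:} Take $t_j$ from the table below, and $t_j=30$ for $j\ge8$. The last column is a lower bound on $2\Psi(t_{j+1})e^{t_{j-1}}/t_j^2$. For $j\ge8$ this ratio exceeds $1.4$. Hence (\ref{eq:front}) holds with $\rho=1.0003$.
\begin{center}
\begin{tabular}{clll}
    $j$ & $t_j$ & $\Psi(t_{j+1})$ & ratio\\ \hline
    1 & 0.0139 & 0.00009745 & 1.008\\
    2 & 0.08542 & 0.00359949 & 1.0004\\
    3 & 0.3 & 0.0413334 & 1.0004\\
    4 & 0.7562 & 0.211898 & 1.0003\\
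    5 & 1.5816 & 0.587367 & 1.0003\\
    6 & 3.0475 & 0.955676 & 1.0007\\
    7 & 6.46 & 1.000000 & 1.009
\end{tabular}
\end{center}

\paragraph{Upper bound:} We first show that $D(t)=0.55\,t^2e^{-t/2}-\Psi(2t)\ge0$ on $[0,2.6]$. We have $D(0)=0$ and
\[
    D'(t)=4t^2e^{-2t}\big(k(t)-1\big),\qquad k(t)=0.06875\,(4-t)\,e^{3t/2}/t .
\]
On $(0,2.6]$ the function $k$ decreases until $t\approx0.845$ and then increases. Also, $k(1.28)\approx0.9965$ and $k(1.3)\approx1.0036$. So the only interior local minimum of $D$ lies in $[1.28,1.3]$. There $|D'|<0.003$, and $D(1.3)>0.0036$, so this minimum is positive.

Now suppose that (\ref{eq:front}) holds with $\rho\ge1.1$. If $t_{j-1}\le t_j/2$ and $t_j\le2.6$, then $\Psi(t_{j+1})\ge0.55\,t_j^2e^{-t_j/2}\ge\Psi(2t_j)$, so $t_{j+1}\ge2t_j$. The sequence therefore at least doubles until the first index with $t_j>2.6$. At that index
\[
    \Psi(t_{j+1})\ge0.55\,t_j^2\,e^{-\min\{t_j/2,\,2.6\}} .
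\]
The right side is log-concave in $t_j$ on $[2.6,5.2]$, exceeds $1.01$ at both ends, and increases beyond $5.2$. This contradicts $\Psi<1$. \qed

\section{Conclusions}

For sparse Gaussian generators, the growth of the cardinalities is a computational requirement and is not needed for uniqueness. Any growth above ten percent per layer suffices once information is passed in both directions. Without growth, first-order methods need a width that is exponential in the depth.

The results have three limitations. The weights are Gaussian, so trained networks are not covered. The threshold $\rho^*$ is a limit for small $p$, and we give no explicit $p_0$ or $\alpha_0$; at a given activity level one has to evaluate (\ref{eq:recursion}). Finally, the lower bound concerns first-order methods with fewer than about $n_0/\log n_0$ products. Whether some polynomial-time algorithm inverts the networks of Corollary \ref{cor:width} remains open.

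\appendix

\section{Proposition \ref{prop:unique}: Proof}\label{app:unique}

Define finite families of subspaces by $\cE_0=\{\R^{n_0}\}$ and
\begin{equation}\label{eq:family}
    \cE_i=\big\{\mD\big(\mW_{i-1}E+\Span(\vone)\big)+\Span(\vu_i)\big\}.
\end{equation}
Here $E$ ranges over $\cE_{i-1}$, and $\mD$ over the indicator matrices of the sets $\{j:(\mW_{i-1}\vv)_j>\tau\}$ with $\vv\in E$. The members of $\cE_i$ contain $\vu_i$, have dimension at most $n_0+2i$, and do not depend on $\mW_i$. By induction, for any input $\vz'$ one of them contains $\vu_i'$, together with the columns of $\mJ_i$ when it is defined.

With probability one, for every $E\in\cE_{i-1}$ and every set of rows with $|\mathcal S|>\dim E$, the map $(\vv,b)\mapsto\mW_{i-1}^{\mathcal S}\vv+b\vone$ is injective on $E\times\R$. Suppose that $\vu_i'=\vu_i$, and let $\mathcal S$ be the support of $\vx_i$. Then $\vx_i'=c\,\vx_i$ for some $c>0$, which on $\mathcal S$ reads
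\[
    \mW_{i-1}^{\mathcal S}(\vu_{i-1}'-c\,\vu_{i-1})=\tau(1-c)\vone .
\]
Injectivity gives $c=1$ and $\vu_{i-1}'=\vu_{i-1}$. Apply this for $i=L,\dots,1$. \qed

\section{The Scalar Channel}

Throughout this appendix $v=1-q$ and $A=\{g>\tau\}$.

\begin{lemma}[Regularity]\label{lem:regular}
    For $\gamma<\infty$, the functions $\hat X$ and $\hat S$ are continuous in $(q,\gamma,h,\omega)$ and bounded by $C(1+|h|+|\omega|)$, locally uniformly in $(q,\gamma)$. The functions $F$ and $B$ are continuous and non-decreasing on $[0,1)\times[0,\infty]$. Moreover, $F<1$ if $\gamma<\infty$, and $B>0$ if $\gamma>0$.
\end{lemma}

\begin{proof}
The posterior density of $g$ is proportional to $e^{-U}$, with
\[
    U(g)=(g-h)^2/(2v)-\omega f(g)+\gamma f(g)^2/2 .
\]
This gives the continuity of $\hat X$ and $\hat S$. Under the posterior, integration by parts gives $\E[gU'(g)]=1$. Since $gf(g)f'(g)\ge0$, we get $\E g^2\le v+(|h|+v|\omega|/\nu)\E|g|$, which is the growth bound. Dominated convergence then makes $F$ and $B$ continuous for $\gamma<\infty$.

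Realize $\omega$ for all $\gamma$ as $\gamma f(g)$ plus a Brownian motion at time $\gamma$. The current value is sufficient for the path. Hence Jensen's inequality gives monotonicity in $\gamma$, and martingale convergence gives the limit at $\gamma=\infty$. For $q<q'$, let $h,h',g$ be the values of a Brownian motion at times $q,q',1$, and let $S'=(g-h')/(1-q')$. Given $h'$, the value $h$ carries no further information on $g$, and $\E[S'\mid h,g]=S$. So Jensen's inequality gives monotonicity in $q$. We have $F(q,\infty)=1$ and
\[
    B(q,\infty)=\E[S^21_A]+\E\big[\E[S\mid h,A^c]^2\,\Prob(A^c\mid h)\big],
\]
which is continuous in $q$. Monotonicity now gives joint continuity at $\gamma=\infty$. Finally, $F<1$ because the posterior has full support, and $B>0$ because $\E[S\omega]>0$.
\end{proof}

\begin{lemma}[Sparse Limit]\label{lem:sparse}
    Write $\gamma=p\tau^2\theta$ and let $p\to0$, that is, $\tau\to\infty$.
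    \begin{enumerate}[label=(\alph*)]
        \item Fix $q\in[0,1)$ and $\theta\in(0,\infty]$, and let $t=\sqrt{2(1-q)/\theta}$. Then $F(q,\gamma)\to1-\Psi(t)$ and $B(q,\gamma)/(p\tau^2)\to e^{-t}$.
        \item There is an absolute constant $C_0$ such that $B(q,\gamma)\le(C_0\theta+o(1))\gamma$, uniformly in $q\le1/4$ and $0<\theta<\infty$.
    \end{enumerate}
\end{lemma}

\begin{proof}
Given $A$, the excess $R=\tau(g-\tau)$ has density proportional to $e^{-r-r^2/(2\tau^2)}$ on $r>0$. It converges to a standard exponential variable with all its moments. Hence $\nu^2\sim2p/\tau^2$ and $f(g)^2\sim R^2/(2p)$ on $A$. Also $p=e^{-\tau^2/2}\tau^{O(1)}$. Write $h=\sqrt q\,\xi$, where $\xi=\sqrt q\,g+\sqrt v\,\chi$ and $\chi\sim\N(0,1)$ is independent of $g$. Then $S=g-\sqrt{q/v}\,\chi$.

(a) First let $\theta<\infty$. The observation is equivalent to $O=(\xi,\omega/\sqrt\gamma)\in\R^2$. Given $A$, the following limits hold in all moments:
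\begin{equation}\label{eq:givenA}
    \frac{S}{\tau}\to1,\qquad \sqrt p\,\Big(\frac\omega\gamma-f(g)\Big)\to0,\qquad \frac{\norm{O}^2}{\tau^2}-\Big(q+\frac{\theta R^2}{2}\Big)\to0 .
\end{equation}
Note that $q+\theta R^2/2>1$ exactly when $R>t$. Let $X$ be either $f(g)$ or $S1_A/(\tau\sqrt p)$. In both cases $X$ vanishes outside $A$ and $\E X^2\to1$. The limit $m$ of $\E[X^21_{R>t}]$ is $1-\Psi(t)$ in the first case and $e^{-t}$ in the second. We claim that $\E\big[\E[X\mid O]^2\big]\to m$.

Fix a small $\kappa>0$ and let $\Omega=\{\norm O\le(1-\kappa)\tau\}$. The density of $O$ restricted to $A^c$ is the standard Gaussian density times $\Prob(A^c\mid h)$, and this factor is at least $1/2$ on $\Omega$. The density of $O$ restricted to $A$ is at most $p/(2\pi\sqrt v)$. So $\Prob(A\mid O)\le2pe^{(1-\kappa)^2\tau^2/2}/\sqrt v=o(1)$ on $\Omega$. By the Cauchy--Schwarz inequality,
\[
    \E\big[\E[X\mid O]^2\big]\le o(1)\,\E X^2+\E[X^21_{\Omega^c}] .
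\]
By (\ref{eq:givenA}), the right side tends to $m$ as $\tau\to\infty$ and then $\kappa\to0$.

Conversely, let $\Omega'=\{\norm O\ge(1+\kappa)\tau\}$. Put $Z=1_{\Omega'}\,\omega/\gamma$ in the first case and $Z=1_{\Omega'}/\sqrt p$ in the second. Then $\E[Z^21_{A^c}]\le\tau^{O(1)}e^{-(1+\kappa)^2\tau^2/2}/p\to0$. By (\ref{eq:givenA}),
\[
    \E\big[\E[X\mid O]^2\big]\ge2\E[XZ]-\E Z^2=\E[X^21_{\Omega'}]+o(1),
\]
and the claim follows. This settles $F$.

For $B$ it remains to show that $\E[S1_{A^c}\mid O]=\E[S\mid h,A^c]\,\Prob(A^c\mid O)$ has second moment $o(p\tau^2)$. This moment is at most the expectation of $\E[S\mid h,A^c]^2\,\Prob(A^c\mid h)$. The latter quantity is at most $1/v$. Since $\E[S\mid h]=0$, it is also at most
\[
    \E[S^21_A\mid h]\ \Prob(A\mid h)/\Prob(A^c\mid h).
\]
Fix $\kappa'\in(\sqrt q,1)$. On $\{h\le\kappa'\tau\}$ the ratio of probabilities tends to zero uniformly, and $\Prob(h>\kappa'\tau)=o(p)$. This proves (a) for finite $\theta$. For $\theta=\infty$, the same estimate and $\E[S^21_A]\sim p\tau^2$ apply to the formula for $B(q,\infty)$ in the proof of Lemma \ref{lem:regular}.

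(b) Condition on $h$, and let $B_h=\E[\hat S^2\mid h]$. The mutual information between $g$ and $\omega$ is at most $\gamma\,\E[f(g)^2\mid h]/2$, by the capacity bound for a Gaussian channel. The mean squared error in estimating $g$ is $v-v^2B_h$. So the same information is at least $-\frac12\log(1-vB_h)\ge vB_h/2$. Hence the values $h>\tau$ contribute at most $\gamma\,\E[f(g)^21_{h>\tau}]/v=o(\gamma)$ to $B$.

Now let $h\le\tau$, and let $H=\{\gamma f(g)^2>\tau^2/8\}$. The likelihood ratio of $\omega$ with respect to $\N(0,\gamma)$ is $\Lambda=e^{\omega f(g)-\gamma f(g)^2/2}$. Its average over $g$ is at least $\Prob(A^c\mid h)\ge1/2$. Let primes denote a second copy of $g$, independent given $h$. Integrating over $\omega$, and with all expectations conditional on $h$,
\begin{align*}
    \E\big[\E[S1_{H^c}\mid\omega]^2\big]&\le2\,\E\big[SS'1_{H^c}1_{H'^c}\,e^{\gamma f(g)f(g')}\big]\\
    &\le2\,\E[S^21_H]+2\gamma e^{\tau^2/8}\,\E|SS'f(g)f(g')| .
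\end{align*}
The last step uses $\E[S1_{H^c}]=-\E[S1_H]$ and $e^x-1\le xe^x$. Adding the part $S1_H$ and averaging over $h$ gives
\[
    B\le o(\gamma)+6\,\E[S^21_H]+4\gamma e^{\tau^2/8}\,\E|SS'f(g)f(g')| .
\]
Since $\E[S^2f(g)^4]=O(\tau^2/p)$, Markov's inequality gives $\E[S^21_H]=O(\gamma\theta)$. Next, $\Prob(g>\tau,\,g'>\tau)\le\Prob(g+g'>2\tau)\le e^{-4\tau^2/5}$. So H\"older's inequality bounds the last expectation by $C\nu^{-2}e^{-7\tau^2/10}$. As $\frac18+\frac12-\frac7{10}<0$, the last term is $o(\gamma)$.
\end{proof}

\begin{lemma}[Accurate Predictions]\label{lem:near}
    Fix $\tau$ and $\rho>1$. There is $\eta>0$ such that if $0<v\le\eta$ and $I=vB(q,\gamma)\le\eta$, then $\gamma<\infty$ and $\gamma\,(1-F(q,\gamma))\le\rho I$.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is trivial. For $0<\gamma<\infty$, let $x=\gamma v/\nu^2$, $p'=\Prob(h>\tau,\,g>\tau)$ and $Z=1_{h>\tau}(\omega-\gamma f(h))$. Gaussian integration by parts gives $\E[SZ]=\gamma p'/\nu$, and $\E Z^2\le p\gamma(1+x)$. By the Cauchy--Schwarz inequality,
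\[
    I\ge\frac{p'^2}{p}\cdot\frac{x}{1+x},
\]
and by monotonicity $I\ge p'^2/p$ when $\gamma=\infty$. As $v\to0$ we have $p'\to p$, so a small $\eta$ forces $\gamma<\infty$ and makes $x$ small. The Gaussian Poincar\'e inequality gives $1-F\le\E\Var(f(g)\mid h)\le vp/\nu^2$. Thus $\gamma(1-F)\le px\le(p/p')^2(1+x)I\le\rho I$.
\end{proof}

\section{The Decoupling Lemma}\label{app:decouple}

Write $n=n_0$. The event that some $\vx_i$ vanishes has exponentially small probability, and on it we redefine $\vu_i$ as a fixed unit vector. Then $\vg_0,\dots,\vg_L$ are independent standard Gaussian vectors.

\paragraph{Normal form:} A method is in normal form if it is deterministic and works in rounds. Each round makes one backward query $\tW_i^T\vw$ for $i=L-1,\dots,0$, and then one forward query $\tW_i\vv$ for $i=0,\dots,L-1$. Each query is a unit vector orthogonal to the earlier queries of the same kind to the same matrix. Any method with $T$ products can be put in normal form with $T$ rounds, by conditioning on its randomness, orthogonalizing and padding. The estimates below are uniform over such methods.

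Fix a matrix $\tW_i$. We index its forward queries $\vv_t$ and its backward queries $\vw_s$ by the times $t$ and $s$ at which they are made. Let $\cV,\cU$ be their current spans, and $\cV_s,\cU_t$ the spans before the indicated times. The \emph{innovations}
\[
    \vxi_t=\mP^\perp_{\cU_t}\tW_i\vv_t,\qquad \vze_s=\mP^\perp_{\cV_s}\tW_i^T\vw_s
\]
determine the answers, since the other components are known from earlier answers. Let $\bu=\sqrt{1-\varepsilon^2}\,\vu_i=c\,\vx_i$, which defines the scalar $c$, and put
\[
    a_t=\ip{\vv_t}{\bu},\qquad b_s=\frac{\ip{\vw_s}{\vg_{i+1}-\sum_{t<s}a_t\vxi_t}}{1-\sum_{t<s}a_t^2},\qquad \beta_s=c\,b_s .
\]
The current \emph{levels} are $Q_i=\sum_ta_t^2\le1-\varepsilon^2$ and $\Gamma_i=\sum_s\beta_s^2$, and the current \emph{fields} are
\begin{equation}\label{eq:fields}
    \vh_{i+1}=\sum_ta_t\Big(\vxi_t+a_t\sum_{s<t}b_s\vw_s\Big),\qquad
    \vom_i=\sum_s\beta_s\Big(\vze_s+b_s\sum_{t<s}a_t\vv_t\Big).
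\end{equation}
At the two ends, set $Q_{-1}=0$, $\vh_0=\vzero$, $\Gamma_L=\gamma_L$ and $\vom_L=\gamma_L\vy$ (or $\vom_L=\vy$ if $\gamma_L=\infty$). Since $\vxi_t\perp\vw_s$ for $t>s$, the definitions give
\begin{equation}\label{eq:identity}
    b_s=\frac{\ip{\vw_s}{\vg_{i+1}-\vh_{i+1}}}{1-Q_i},\qquad
    Q_i=c^2\norm{\mP_\cV\vx_i}^2,\qquad
    \Gamma_i=c^2\,\frac{\norm{\mP_\cU(\vg_{i+1}-\vh_{i+1})}^2}{(1-Q_i)^2}.
\end{equation}

\begin{lemma}[Decoupling]\label{lem:decouple}
    Fix $\kappa,\delta>0$ and a function $\psi:\R^3\to\R$ that is Lipschitz or is the squared norm. Consider a method in normal form with $o(n/\log n)$ rounds. W.h.p., the following holds at every time at which $Q_i\le1-\kappa$ and $\Gamma_i\le1/\kappa$ for all $i<L$.
    \begin{enumerate}[label=(\alph*)]
        \item In each layer $i$, the average of $\psi$ over the coordinates of $(\vg_i,\vh_i,\vom_i)$ is within $\delta$ of $\E\psi(g,h,\omega)$ in the scalar channel with parameters $(Q_{i-1},\Gamma_i)$.
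        \item If the next query is a forward query to $\tW_i$, it raises $Q_i$ to at most $F_i(Q_{i-1},\Gamma_i)+\delta$. If it is a backward query to $\tW_i$, it raises $\Gamma_i$ to at most $\rho_{i+1}B(Q_i,\Gamma_{i+1})+\delta$.
    \end{enumerate}
\end{lemma}

\begin{proof}
Fix the number $m=o(n/\log n)$ of queries answered so far, and a small $\delta'>0$.

\emph{Step 1: the law of the innovations.} Condition on $\vg_0,\dots,\vg_L$ and $\vy$. The matrices $\tW_i$ are then independent. Each is distributed as the first $n_i$ columns of a standard Gaussian $n_{i+1}\times(n_i+1)$ matrix, conditioned to map the unit vector $(\bu,\varepsilon)$ to $\vg_{i+1}$. The past answers, together with this constraint, reveal this matrix on $\cV$ and its transpose on $\cU$. The remaining block is standard Gaussian, conditioned to map $(\mP^\perp_\cV\bu,\varepsilon)$, which has squared norm $1-Q_i$, to
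\[
    \vr=\mP^\perp_\cU\Big(\vg_{i+1}-\sum_ta_t\vxi_t\Big).
\]
Hence the next innovation, with parameter $a$ or $\beta$, has the law
\begin{align}
    \vxi&\sim\N\Big(\frac{a\,\vr}{1-Q_i},\ \Big(1-\frac{a^2}{1-Q_i}\Big)\mP^\perp_\cU\Big),\label{eq:lawxi}\\
    \vze&\sim\N\Big(\beta\,\mP^\perp_\cV\vx_i,\ \mP^\perp_\cV-\frac{\mP^\perp_\cV\bu\bu^T\mP^\perp_\cV}{1-Q_i}\Big).\label{eq:lawzeta}
\end{align}
On $\cV^\perp$, the covariance in (\ref{eq:lawzeta}) has one eigenvalue $\varepsilon^2/(1-Q_i)\in[\varepsilon^2,1]$, and its other eigenvalues equal one. So the density of $\vze$ is at most $1/\varepsilon$ times that of $\N(\beta\mP^\perp_\cV\vx_i,\mP^\perp_\cV)$.

\emph{Step 2: ideal laws.} Let $\pi$ be a \emph{deterministic} list of parameters $a_t,\beta_s$ for the first $m$ queries, with levels $q_i=\sum a_t^2\le1-\varepsilon^2$ and $\gamma_i=\sum\beta_s^2$. Define a law $\Prob_\pi$ as follows. Draw $\vg_0$ as before, and for each $i<L$ let
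\[
    \vg_{i+1}=\sum_ta_t\vxi_t'+\sqrt{1-q_i}\,\vn'_{i+1},\qquad \vze_s'=\beta_s\vx_i+\vn_s,
\]
where all the vectors $\vxi_t',\vn'_{i+1},\vn_s$ are independent and standard Gaussian. Generate $\vy$ from $\vg_L$ as before, and run the method on the innovations $\vxi_t=\mP^\perp_{\cU_t}\vxi_t'$ and $\vze_s=\mP^\perp_{\cV_s}\vze_s'$.

The law of $(\vg_0,\dots,\vg_L,\vy)$ is unchanged. Given these vectors, the $\vxi'_t$ can be generated in order by
\begin{equation}\label{eq:bridge}
    \vxi_t'=a_t\vm_t+\sqrt{1-\frac{a_t^2}{1-\sum_{t'<t}a_{t'}^2}}\ \vn_t,\qquad
    \vm_t=\frac{\vg_{i+1}-\sum_{t'<t}a_{t'}\vxi_{t'}'}{1-\sum_{t'<t}a_{t'}^2},
\end{equation}
with fresh standard Gaussian $\vn_t$. After projection this is (\ref{eq:lawxi}) with the parameters $\pi$. Let $\mathcal L_\pi$ be the density of the $m$ innovations under $\Prob_\pi$, given the $\vg_i$ and $\vy$. By Step 1, the true density is pointwise at most $\varepsilon^{-m}\mathcal L_{\hat\pi}$, where $\hat\pi$ is the list of realized parameters.

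Let $\mathcal G$ be the event that $\norm{\vg_i}^2/n_i$ and $\norm{\vx_i}^2/n_i$ lie in $[1-\delta',1+\delta']$ for all $i$, and that the $m$ innovations have norm at most $n$. It holds w.h.p.\ for all $m$ at once, because the operator norms of the $\tW_i$ are $O(\sqrt n)$. On $\mathcal G$ the entries of $\hat\pi$ are at most $n^{O(1)}$. All denominators and variances in $\mathcal L_\pi$ are at least $\varepsilon^2$, so $\log\mathcal L_\pi$ is $n^{O(1)}$-Lipschitz on the set of such lists. Round $\hat\pi$ toward zero on a grid of spacing $n^{-C}$. For a large constant $C$ this changes $\mathcal L$ by a factor of at most $2$, and there are $n^{O(m)}$ grid points. So for every event $\mathcal A$ determined by the $\vg_i$, $\vy$ and the $m$ innovations,
\begin{equation}\label{eq:transfer}
    \Prob(\mathcal A\cap\mathcal G)\le n^{O(m)}\max_\pi\Prob_\pi\big(\mathcal A\cap\mathcal G\cap\{\hat\pi\text{ rounds to }\pi\}\big).
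\end{equation}
The factor is $e^{o(n)}$. The next query is determined by $\vy$ and the innovations, so we may take for $\mathcal A$ the event that the level bounds hold and (a) or (b) fails. After a union bound over $m$, it suffices to bound the probability on the right of (\ref{eq:transfer}) by $e^{-\Omega(n)}$, uniformly over lists with $q_i\le1-\kappa$ and $\gamma_i\le1/\kappa$.

\emph{Step 3: the fields are close to ideal fields.} Under $\Prob_\pi$ let
\[
    \vh_{i+1}'=\sum_ta_t\vxi_t',\qquad \vom_i'=\sum_s\beta_s\vze_s',
\]
with $\vh_0'=\vh_0$ and $\vom_L'=\vom_L$. Recall that $b_s\sum_{t<s}a_t\vv_t=\beta_s\mP_{\cV_s}\vx_i$ in (\ref{eq:fields}). On the event in (\ref{eq:transfer}), we may compute $\vom_i$ in this form from the $\beta_s$ of $\pi$, and compute $b_s$ and $\vh_{i+1}$ from the $a_t$ of $\pi$. If $C$ is large, this changes the fields by $o(1)$. Then
\[
    \vom_i'-\vom_i=\sum_t\vv_t\sum_{s>t}\beta_s\ip{\vv_t}{\vn_s}.
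\]
Also $\vh_{i+1}-\vh_{i+1}'\in\cU$ and $b_s=\ip{\vw_s}{\vm_s}$, where $\vm_s$ is the vector in (\ref{eq:bridge}) at time $s$. Writing $\vm$ for its current value, the first identity in (\ref{eq:identity}) gives
\[
    \vh_{i+1}-\vh_{i+1}'=(1-q_i)\sum_s\vw_s\ip{\vw_s}{\vm-\vm_s}.
\]
By (\ref{eq:bridge}), the query at time $t$ changes $\vm$ by $\sigma_t\vn_t$, where $\sigma_t$ is deterministic and $\sigma_t^2$ is the increment of $1/(1-\sum a^2)$. Thus $\ip{\vw_s}{\vm-\vm_s}=\sum_{t>s}\sigma_t\ip{\vw_s}{\vn_t}$, with $\sum_t\sigma_t^2\le1/\kappa$.

Each noise vector is independent of the earlier queries, and these are orthonormal. So the inner products $\ip{\vv_t}{\vn_s}$ for $t<s$ and $\ip{\vw_s}{\vn_t}$ for $s<t$ are independent standard Gaussians. Each of the two differences therefore has at most $m=o(n)$ independent centered Gaussian coordinates, of variance at most $1/\kappa$. Both have norm at most $\delta'\sqrt n$, except with probability $e^{-\Omega(n)}$.

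\emph{Step 4: the ideal neurons are independent.} Under $\Prob_\pi$, the coordinates of $(\vg_i,\vh_i',\vom_i')$ are independent copies of the scalar channel with parameters $(q_{i-1},\gamma_i)$. They are uniformly sub-Gaussian. Bernstein's inequality and Step 3 give (a).

For (b), let $\mathcal F$ be generated by $\vy$ and all the $\vxi_t',\vze_s'$. Every query, including the next one, is $\mathcal F$-measurable. Given $\mathcal F$, the coordinates of $\vg_i$ are independent, and each has the posterior law of the scalar channel. Let $\mathbf X$ be either $\vx_i$ or $(\vg_i-\vh_i')/(1-q_{i-1})$, and let $\hat{\mathbf X}=\E[\mathbf X\mid\mathcal F]$. By Bernstein's inequality, $\norm{\hat{\mathbf X}}^2/n_i$ is within $\delta'$ of $F_i(q_{i-1},\gamma_i)$ or $B(q_{i-1},\gamma_i)$, respectively. We claim that for an $\mathcal F$-measurable subspace $\mathcal H$ of dimension at most $m+1$,
\[
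    \norm{\mP_{\mathcal H}(\mathbf X-\hat{\mathbf X})}\le\delta'\sqrt n
\]
except with probability $e^{-\Omega(n)}$.

To see this, split each coordinate of $\mathbf X$ into its truncation at a large constant and a remainder, and center both given $\mathcal F$. Unconditionally, the centered remainders are independent and sub-Gaussian, with a second moment as small as we like. Bernstein's inequality bounds their total norm. Given $\mathcal F$, the centered truncations are independent and bounded. Hoeffding's inequality, over a $1/2$-net of the unit sphere of $\mathcal H$ with at most $5^{m+1}$ points, bounds their projection.

Take for $\mathcal H$ the span $\cV$ or $\cU$ with the next query included. Then (b) follows from (\ref{eq:identity}), Step 3, and the bound $c^2\le1/((1-\delta')n_i)$ on $\mathcal G$, once $\delta'$ is small enough.
\end{proof}

\section{Theorem \ref{thm:optimal}: Proof}\label{app:optimal}

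A \emph{barrier} is a list of numbers $\bar q_i\in(0,1)$ and $\bar\gamma_i\in(0,\infty)$, for $0\le i<L$, such that
\[
    F_i(\bar q_{i-1},\bar\gamma_i)<\bar q_i,\qquad \rho_{i+1}B(\bar q_i,\bar\gamma_{i+1})<\bar\gamma_i,
\]
where $\bar q_{-1}=0$ and $\bar\gamma_L=\gamma_L$.

\begin{lemma}[Barriers]\label{lem:barrier}
    Given a barrier, every first-order method with $o(n_0/\log n_0)$ products satisfies $\ip{\hz}{\vu_0}^2\le\bar q_0/(1-\varepsilon^2)$ w.h.p.
\end{lemma}

\begin{proof}
Append $\hz$ as a forward query to $\tW_0$ and pass to normal form. Apply Lemma \ref{lem:decouple} with $\kappa$ so small that the barrier meets its level bounds, and with $\delta$ smaller than all the gaps in the barrier inequalities. By monotonicity and induction over the queries, the levels never exceed the barrier. At the end, $(1-\varepsilon^2)\ip{\hz}{\vu_0}^2\le Q_0\le\bar q_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(ii)]
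Let $(q_i,\gamma_i)$ be the limit of (\ref{eq:recursion}) for the ratios $\mu\vrho$. All $\gamma_i$ are positive. We may assume that $q_0<1$, so that $\gamma_0<\infty$. Let $\ell$ be the first index with $\gamma_\ell=\infty$, or $\ell=L$ if there is none. By Lemma \ref{lem:regular} and induction on $i$, we have $q_i<1$ for $i<\ell$, and the updates in (\ref{eq:recursion}) hold as equations for these $i$.

If $\ell<L$, give the method $\vx_\ell$ and all the later matrices. It can then simulate $\vy$ and the products with these matrices, so it becomes a method for the noiseless network of depth $\ell$. For the ratios $\vrho$, the inequalities $\rho_{i+1}B(q_i,\gamma_{i+1})<\gamma_i$ are strict. Increase each $q_i$ by $\delta_i$, where $0<\delta_0\ll\delta_1\ll\dots\ll\delta_{\ell-1}\ll\delta$. By continuity this gives a barrier, and Lemma \ref{lem:barrier} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}(i)]
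The outcome of a fixed number of sweeps of (\ref{eq:recursion}) is continuous in $\gamma_L\in(0,\infty]$, so we may assume $\gamma_L<\infty$. Algorithm \ref{alg:sweep} is in normal form. We show by induction over its queries that $a_t-\hat a_t\to0$ and $\beta_s-\hat\beta_s\to0$. All limits are in probability.

Suppose that this holds so far. Then the levels converge to the current $q_i,\gamma_i$ of the algorithm. The innovations have norm $O(\sqrt n)$, and $c\sqrt{n_i}\to1$. Comparing the algorithm with (\ref{eq:fields}), we find that $\hat\vh_i-\vh_i$ and $\hat\vom_i-\vom_i$ have norm $o(\sqrt n)$. By Lemma \ref{lem:decouple}(a), the empirical law of $(\vg_i,\hat\vh_i,\hat\vom_i)$ converges weakly to that of the scalar channel, and so does its second moment. Hence the averages of continuous functions of at most quadratic growth converge too.

Suppose that the next query is a forward query to $\tW_i$, and let $\hat{\mathbf X}$ be the posterior mean computed by the algorithm. By Lemma \ref{lem:regular}, both $\ip{\vx_i}{\hat{\mathbf X}}/n_i$ and $\norm{\hat{\mathbf X}}^2/n_i$ tend to $q^+$. The enlarged span $\cV$ contains $\hat{\mathbf X}$, and Lemma \ref{lem:decouple}(b) gives $\norm{\mP_\cV\vx_i}^2/n_i\le q^++o(1)$. Therefore
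\[
    \norm{\mP_\cV\vx_i-\hat{\mathbf X}}^2=\norm{\mP_\cV\vx_i}^2-2\ip{\vx_i}{\hat{\mathbf X}}+\norm{\hat{\mathbf X}}^2=o(n).
\]
So the new level tends to $q^+$, which means $a^2\to\hat a^2$. Moreover, $a=c\ip{\vv}{\hat{\mathbf X}}+o(1)\ge-o(1)$, so $a\to\hat a$. For a backward query, (\ref{eq:identity}) lets us repeat the argument with $(\vg_{i+1}-\vh_{i+1})/(1-Q_i)$, $\hat S$, $\cU$ and $B$ in place of $\vx_i$, $\hat X$, $\cV$ and $F_i$.

At the end, the empirical law of $(\vz,\hat\vom_0)$ gives $\ip{\hz}{\vu_0}\to\sqrt{\gamma_0/(1+\gamma_0)}$. This approaches $\sqrt{q^*(\vrho)}$ as the number of sweeps grows.
\end{proof}

\section{Theorem \ref{thm:main}: Proof}\label{app:main}

\subsection{Below the Threshold}

\begin{lemma}\label{lem:front}
    If $1\le\rho<\rho^*$, there is a sequence with $t_0=0$, $t_j>0$ for $j\ge1$ and $t_j\to\infty$ that satisfies (\ref{eq:front}) with equality.
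\end{lemma}

\begin{proof}
Start from the non-decreasing sequence given by $t_0=0$ and $\rho t_j^2=2e^{t_{j-1}}$. It dominates every sequence that satisfies (\ref{eq:front}). Iterate the map
\[
    t_j\gets\sqrt{2\Psi(t_{j+1})e^{t_{j-1}}/\rho},\qquad j\ge1,
\]
applied to all $j$ at once. The map preserves the order between sequences and their monotonicity in $j$. The iterates decrease, and they stay above the positive sequence provided by Definition \ref{def:rho}. Their limit is a positive non-decreasing solution of the equality.

Suppose that it has a finite limit $\bar t$. Since $\Psi'(t)=t^2e^{-t}/2$, we get $\rho=H(\bar t)$, where
\[
    H(t)=\Psi(t)/\Psi'(t)=2(e^t-1-t-t^2/2)/t^2
\]
is increasing. The gaps $d_j=\bar t-t_j$ are positive, since otherwise the equality would propagate the value $\bar t$ back to $t_0$. Taking logarithms in the equality gives
\[
    (2/\bar t+o(1))\,d_j=(1/\rho+o(1))\,d_{j+1}+d_{j-1}.
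\]
Let $r=\liminf d_{j+1}/d_j\le1$. Dividing by $d_j$ shows that $r>0$ and $2/\bar t\ge r/\rho+1/r\ge1+1/\rho$. Hence $\bar t<2$ and $\rho<H(2)<1.2$. This in turn gives $\bar t<1.1$ and $\rho<H(1.1)<0.5$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Choose $\max\{\rho,1\}<\rho'<\rho''<\rho^*$, and take the sequence of Lemma \ref{lem:front} for $\rho''$. Fix $k$ so large that
\[
    \Psi(t_{k+1})>\max\{3/4,\ \rho'/\rho''\},\qquad \rho'e^{-t_k}<1/(4C_0\rho).
\]
For $1\le j\le k+1$ put $q^{[j]}=1-\Psi(t_j)$ and $\theta^{[j]}=\rho'e^{-t_{j-1}}$. For $j>k+1$ put $q^{[j]}=q^{[k+1]}$ and $\theta^{[j]}=\theta^{[j-1]}/2$. Let $\theta^{[0]}=\infty$ and $\gamma^{[j]}=p\tau^2\theta^{[j]}$. We claim that for small $p$,
\begin{equation}\label{eq:wall}
    F(q^{[j+1]},\gamma^{[j]})<q^{[j]}\quad(j\ge1),\qquad \rho B(q^{[j+1]},\gamma^{[j]})<\gamma^{[j+1]}\quad(j\ge0).
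\end{equation}
Indeed, $2(1-q^{[j+1]})/\theta^{[j]}>t_j^2$ for $1\le j\le k+1$, by the recurrence and the choice of $k$. So Lemma \ref{lem:sparse}(a) gives the first inequality for $j\le k+1$ and the second for $0\le j\le k$. These are finitely many conditions. For larger $j$, the first inequality follows by monotonicity and the second from Lemma \ref{lem:sparse}(b).

Now set $(\bar q_i,\bar\gamma_i)=(q^{[L-i]},\gamma^{[L-i]})$ for $1\le i<L$, and $\bar q_0=\bar\gamma_0=(\alpha/\rho)\gamma^{[L]}$. Since $p\tau^2\le1$, we have $\bar q_0\le C'(\rho)\,\alpha2^{-L}$. If $L>k$ and $\bar q_0\le q^{[k+1]}$, then (\ref{eq:wall}) and monotonicity show that this is a barrier, and Lemma \ref{lem:barrier} gives the result. In the remaining cases $\alpha2^{-L}$ is bounded below by a positive constant that depends only on $\rho$, and the claim is trivial.
\end{proof}

\subsection{Above the Threshold}

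Fix $\rho^*<\rho'<\rho$, and let $(q_i,\gamma_i)$ be the limit of (\ref{eq:recursion}) with $\gamma_L=\infty$. By continuity and monotonicity, whenever $q<1$, $q\le q_{i-1}$ and $\gamma\le\gamma_i$, we have
\begin{equation}\label{eq:limitineq}
    q_i\ge F(q,\gamma)\quad(1\le i<L),\qquad \gamma_{i-1}\ge\rho_iB(q,\gamma)\quad(1\le i\le L).
\end{equation}

\paragraph{Step 1: information reaches every layer.} We claim that there are $k\ge2$ and $p_0$ such that, for $p<p_0$ and any $\alpha$ and $L$,
\[
    k\le i<L\ \text{ and }\ \gamma_i\ge\rho'p\tau^2\quad\Longrightarrow\quad\gamma_{i-1}\ge\rho'p\tau^2 .
\]
Otherwise there is a sequence of counterexamples with $p\to0$ and $i\to\infty$. Pass to a subsequence along which, for every $j\ge1$,
\[
    q_{i+1-j}\to\tilde q_j\in[0,1],\qquad \gamma_{i+1-j}/(p\tau^2)\to\tilde\theta_j\in[0,\infty].
\]
Then $\tilde\theta_1\ge\rho'\ge\tilde\theta_2$. Put $t_0=0$ and $t_j^2=2(1-\tilde q_{j+1})/\tilde\theta_j$. By (\ref{eq:limitineq}), Lemma \ref{lem:sparse}(a) and induction on $j$, each $t_j$ is finite and
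\[
    \tilde q_j\ge1-\Psi(t_j),\qquad \tilde\theta_{j+1}\ge\rho e^{-t_j}.
\]
Hence $\rho't_j^2\le2\Psi(t_{j+1})e^{t_{j-1}}$ for all $j\ge1$. If $t_1>0$, these inequalities make every $t_j$ positive, which is impossible as $\rho'>\rho^*$. So $t_1=0$ and $\tilde\theta_2\ge\rho>\rho'$, a contradiction.

For $L\ge2$ and small $p$ we have $\gamma_{L-1}\ge\rho B(0,\infty)\ge\rho'p\tau^2$. The claim carries this bound down to layer $k$. In the at most $k$ remaining layers we use $\gamma_{i-1}\ge\rho B(0,\gamma_i)$. We conclude that
\[
    \gamma_i\ge\underline\gamma\qquad\text{for all }1\le i\le L,
\]
where $\underline\gamma>0$ depends on $\rho$ and $p$, but not on $\alpha$ or $L$.

\paragraph{Step 2: the recursion reaches $q^*=1$.} Suppose that $q_0<1$, and let $\ell\le L$ be the first index with $\gamma_\ell=\infty$. As in Appendix \ref{app:optimal}, for $i<\ell$ we have $v_i=1-q_i>0$ and the updates (\ref{eq:recursion}) hold as equations. For $1\le i\le\ell$ let $I_i=v_{i-1}B(q_{i-1},\gamma_i)$, so that $\gamma_{i-1}v_{i-1}=\rho_iI_i$. From $v_0=1/(1+\gamma_0)$ we get
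\[
    I_1\le1/\alpha,\qquad v_0\le1/(\alpha B(0,\underline\gamma)).
\]
Take $\eta$ from Lemma \ref{lem:near} and let $\eta'=\min\{\eta,\underline\gamma\eta/\rho\}$. If $\alpha\ge\alpha_0(\rho,p)$, then $I_1\le\eta'$ and $v_0\le\eta$.

Suppose that $I_i\le\eta'$ and $v_{i-1}\le\eta$ for some $i\le\ell$. Lemma \ref{lem:near} gives $\gamma_i<\infty$, so $i<\ell$, and $\gamma_iv_i\le\rho I_i$. Hence $I_{i+1}\le I_i\le\eta'$ and $v_i\le\rho\eta'/\underline\gamma\le\eta$. The induction thus reaches $i=\ell$ and gives $\gamma_\ell<\infty$, a contradiction. So $q^*=1$, and Theorem \ref{thm:optimal}(i) proves the first assertion of Theorem \ref{thm:main}(i).

\paragraph{Step 3: gradient descent converges.} We show that if $\alpha\ge\alpha_0(\rho,p)$, then for each $L$ there is $r>0$ such that w.h.p.\ the step (\ref{eq:gd}) at least halves the distance to $\vu_0$, for all unit $\vz'$ with $\norm{\vz'-\vu_0}\le r$. We use a union bound over the subspaces that cover the range of each layer, as in \cite{hand,cocola}. Below, $C$ denotes constants that depend only on $p$.

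By Sauer's lemma for half-spaces, each $E$ in (\ref{eq:family}) gives rise to at most $(en_i/2n_0)^{2n_0}$ matrices $\mD$. So $\log|\cE_{i-1}|$, and the dimensions of the members of $\cE_{i-1}$, are at most $2n_0\,i\log(2\alpha\rho^i)$. Define
\[
    \eta_i=\sqrt{i\log(2\alpha\rho^i)/(\alpha\rho^{i-1})}.
\]
Since $\rho>1$, the series $\sum_{i\ge1}\eta_i$ tends to zero as $\alpha\to\infty$.

Fix a layer $i$. Write $\mW=\mW_{i-1}$, $\vu=\vu_{i-1}$, $\vu'=\vu_{i-1}'$, and let $\mD$ indicate the support of $\vx_i$. Given $\vz$, the earlier matrices and $\vg_i$, the matrix $\mW$ is standard Gaussian on $\vu^\perp$. A standard Gaussian $N\times d$ matrix maps every unit vector to a vector of norm within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ \cite{davidson}. Hence, for fixed $\kappa>0$, w.h.p.\ all $E\in\cE_{i-1}$, all unit vectors $\va\in E\cap\vu^\perp$ and all sets with $|\mathcal S|\le\kappa n_i$ satisfy
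\begin{gather}
    \big|\norm{\mD\mW\va}-\sqrt{pn_i}\big|+|\ip{\vu_i}{\mW\va}|\le C\eta_i\sqrt{n_i},\qquad \norm{\mW\va}\le2\sqrt{n_i},\label{eq:iso}\\
    \norm{\mW^{\mathcal S}\va}\le C\big(\eta_i+\sqrt{\kappa\log(e/\kappa)}\big)\sqrt{n_i}.\label{eq:rows}
\end{gather}
Let $\epsilon$ denote any quantity that can be made arbitrarily small by taking $\kappa$ small, then $r$ small, then $n_0$ large. These choices may depend on $L$.

Suppose that $\norm{\vu'-\vu}\le r'$, where $r'$ is a constant multiple of $r$. Then $\norm{\mW(\vu'-\vu)}\le Cr'\sqrt{n_i}$. A neuron changes its state only if its input is within $\sqrt{r'}$ of $\tau$ or moves by more than $\sqrt{r'}$. So for small $r$, at most $\kappa n_i$ neurons change state.

Let $E\in\cE_{i-1}$ contain $\vu'$ and the columns of $\mJ_{i-1}$. Consider two kinds of vectors $\va\in E$, with their images $\va^+$ in the next layer:
\[
    \va=\vu'-\vu,\ \ \va^+=\vu_i'-\vu_i,\qquad\text{or}\qquad \va=\mJ_{i-1}\vv,\ \ \va^+=\mJ_i\vv .
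\]
With $\mM=\mD\mW(\mI-\vu\vu^T)/(\nu\sqrt{n_i})$, we claim that in both cases
\begin{equation}\label{eq:linear}
    \norm{\va^+-\mM\va}\le(C\eta_i+\epsilon)\norm\va .
\end{equation}
Before normalization, the image of $\va$ is $\tilde\mD\mW\va/(\nu\sqrt{n_i})$, on the scale of $\vx_i/\sqrt{n_i}$. Here $\tilde\mD$ is diagonal, has entries in $[0,1]$, and differs from $\mD$ only at neurons that change state. We have $|\ip\va\vu|\le r'\norm\va$, in the second case because $\va\perp\vu'$. So by (\ref{eq:rows}) this image is within $(C\eta_i+\epsilon)\norm\va$ of $\mM\va$. Since $\norm{\vx_i}/\sqrt{n_i}\to1$, the normalization acts on it as $\mI-\vu_i\vu_i^T$, up to an error $\epsilon\norm\va$. By (\ref{eq:iso}) and $\mD\vu_i=\vu_i$, this projection moves $\mM\va$ by at most $C\eta_i\norm\va$. This proves (\ref{eq:linear}). It also shows that $\norm{\vu_i'-\vu_i}\le Cr'$, as the next layer requires.

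By (\ref{eq:iso}), the map $\mM/\lambda$ is an isometry on $E\cap\vu^\perp$ up to a factor $1\pm C\eta_i$. So any two vectors $\va,\vb$ of the above kinds, possibly equal, satisfy
\[
    \big|\lambda^{-2}\ip{\va^+}{\vb^+}-\ip\va\vb\big|\le(C\eta_i+\epsilon)\norm\va\norm\vb .
\]
Choose $\alpha_0$ so that $C\sum_i\eta_i$ is small, and then make $L\epsilon$ small. Composing over the layers, we get for all $\vv\perp\vz'$
\[
    \big|\lambda^{-2L}\ip{\mJ_L\vv}{\vu_L'-\vu_L}-\ip{\vv}{\vz'-\vu_0}\big|\le\tfrac14\norm\vv\,\norm{\vz'-\vu_0}.
\]
Thus the vector subtracted in (\ref{eq:gd}) is orthogonal to $\vz'$ and lies within $\frac14\norm{\vz'-\vu_0}$ of $(\mI-\vz'\vz'^T)(\vz'-\vu_0)$. Before normalization, the new point is therefore within $(\frac14+r)\norm{\vz'-\vu_0}$ of $\vu_0$, and has norm at least one. Normalizing it is a projection onto the unit ball, which does not increase the distance to $\vu_0$. Taking $r\le\frac14$ completes the proof of Theorem \ref{thm:main}. \qed

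\end{document}
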